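\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Variance functions on grids and irregular sites]{On minimax estimation of variance functions under domain expanding and infill asymptotics: grids versus irregular sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive minimax rates for pointwise estimation of the variance function in the spatial regression model of \cite{Ku18}. The mean function is $\alpha$-H\"older with $\alpha\le 1$, the variance function is $\beta$-H\"older, and the errors are i.i.d. The covariate is a stationary field with strong mixing rate $t^{-\theta}$ and uniformly bounded joint densities, observed at $n$ evenly spread sites in a square of side $R_n\to\infty$. Let $r_n$ be the minimax rate for i.i.d.\ covariates. On a square grid the minimax rate is $r_n\vee(nR_n^{\theta})^{-2\alpha}$, and no evenly spread sites give a slower rate. If the pairwise differences of the sites are distinct and $R_n$ grows at least like a power of $n$, the rate is $r_n$ for every $\theta>0$. For a rough mean and a domain that grows like a small power of $n$, an arbitrarily small perturbation of the grid therefore improves the minimax rate by a power of $n$.
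\end{abstract}

\maketitle

\section{Introduction}

Inference in a heteroscedastic regression rests on an estimate of the conditional variance, and with geostatistical data this estimate must be built from dependent covariates. We work with the model
\begin{align}\label{model}
Y(s_j)=\mu(X(s_j))+\sigma(X(s_j))V(s_j),\quad j=1,\dots,n,
\end{align}
where $X$ is a real-valued stationary field on $\mathbb{R}^2$, the errors $V(s_j)$ are i.i.d.\ and independent of $X$, and $\mu$ and $\sigma^2$ are unknown. In the domain expanding and infill (DEI) asymptotics of \cite{LuTj14}, the sites occupy a growing region while the distances between nearest neighbours shrink. In this framework \cite{Ku18} gave central limit theorems for kernel estimators of $\mu$ and $\sigma^2$. The theorem for $\sigma^2$ requires four derivatives of $\mu$, fast polynomial mixing, and a restriction on the speed of infill. We ask what can be achieved without these three conditions.

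The effect of a rough mean is understood for two classical designs. Suppose that $\mu$ and $\sigma^2$ have H\"older exponents $\alpha$ and $\beta$. For equally spaced covariate values, \cite{WaBrCaLe08} showed that the minimax rate for $\sigma^2$ is $n^{-\beta/(2\beta+1)}\vee n^{-2\alpha}$. For i.i.d.\ covariates, \cite{ShGaWiHa20} obtained the rate
\begin{align}\label{rn}
r_n=n^{-\beta/(2\beta+1)}\vee n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)},
\end{align}
which is faster when $\alpha<\beta/(4\beta+2)$. The gain comes from the birthday paradox: a random sample contains many pairs of values that are much closer than $1/n$, and differencing their responses nearly cancels $\mu$. We refer to \cite{RoLiTcVa08} and \cite{ArLo26} for constant variances with multivariate i.i.d.\ covariates. For dependent data, \cite{FaYa98} and \cite{ZhWu08} treat variance functions of time series, and \cite{HaLuTr04} and \cite{Ku22} treat spatial mean functions. These four papers assume a smooth mean, so very close pairs play no role in them. For rapidly mixing dynamical systems, \cite{BaLiRo19} show that the closest pair has the same exponent as under independence.

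Our aim is to find the minimax rate in the model (\ref{model}). We assume that $X$ is strongly mixing at rate $t^{-\theta}$ and has uniformly bounded joint densities, and that the sites are evenly spread over $[0,R_n]^2$ with $R_n\to\infty$; see Section \ref{Sec2}. The answer depends on the additive structure of the sites.
\begin{itemize}
\item On a square grid the rate is $r_n\vee(nR_n^{\theta})^{-2\alpha}$ (Theorem \ref{T1}). It passes from the fixed design rate to the i.i.d.\ rate as the domain grows faster. The same rate is attainable for all evenly spread sites.
\item If no nonzero difference $s_j-s_k$ occurs more than $n^{o(1)}$ times, and $R_n$ is at least a positive power of $n$, the rate is $r_n$ however small $\theta$ is (Theorem \ref{T2}).
\end{itemize}
We know of no earlier minimax rate for this problem that involves the mixing rate of the covariates or the arrangement of the sites.

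The lower bound on grids uses a mixing field for which the birthday paradox fails: all observed covariate values are at least $c/(nR_n^\theta)$ apart. To separate the values at all pairs of sites, a stationary field must keep $X(0)$ away from $X(v)$ for every nonzero difference $v=s_j-s_k$. A grid has fewer than $4n$ differences, and a weak hard-core interaction achieves this. Irregular sites have about $n^2$ differences, and mixing forces the values $X(v)$ to fill the range so densely that $X(0)$ cannot avoid them.

Section \ref{Sec2} lists our assumptions. Section \ref{Sec3} contains the results on close pairs, the minimax rates and confidence intervals. Section \ref{Sec4} compares some sampling schemes. The proofs are in Appendix A.

\subsection{Notations}
For $S',S''\subset\mathbb{R}^2$, let $d(S',S'')$ be their Euclidean distance. Let $\alpha_X(S',S'')$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X(s):s\in S')$ and $B\in\sigma(X(s):s\in S'')$, and let $\rho_X(S',S'')$ be the maximal correlation of these $\sigma$-fields. Put $I=[0,1]$. The norm $\|g\|_{C^\beta}$ is the sum of the sup norms on $I$ of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the H\"older constant of order $\beta-\lceil\beta\rceil+1$ of the last one. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, where $C$ depends only on the fixed parameters, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$.

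\section{Assumptions}\label{Sec2}

We fix $x_0\in(0,1)$, $\alpha\in(0,1]$, $\beta>0$, $\theta>0$ and $L\ge16$, and put $\varphi(t)=(1+t)^{-\theta}$.

\medskip
(A1): \textbf{Assumption on the covariate field}
\begin{itemize}
\item[(i)] $\{X(s):s\in\mathbb{R}^2\}$ is strictly stationary, and $\alpha_X(S',S'')\le\varphi(d(S',S''))$ for all non-empty $S',S''\subset\mathbb{R}^2$.
\item[(ii)] The density of $X(0)$ is at least $1/L$ on $I$. For $1\le k\le4$, the values of $X$ at any $k$ distinct points have a joint density bounded by $L$.
\end{itemize}

(A2): \textbf{Assumption on the sites}
\begin{itemize}
\item[(i)] $\mathcal{S}_n=\{s_1,\dots,s_n\}$ is a deterministic set of $n$ points of $[0,R_n]^2$, and $R_n\to\infty$.
\item[(ii)] Every translate of $[0,1]^2$ contains at most $Ln/R_n^2$ sites.
\end{itemize}

(A3): \textbf{Assumption on the regression model}
\begin{itemize}
\item[(i)] $\|\mu\|_{C^\alpha}\le L$, $\|\sigma^2\|_{C^\beta}\le L$, and $\sigma^2\ge1/L$ on $I$.
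\item[(ii)] The $V(s_j)$ are i.i.d.\ and independent of $X$, with mean $0$, variance $1$ and sixth moment at most $L$.
\end{itemize}

\begin{remark}
Assumption (A1)(i) is the strongly mixing case of the condition in \cite{Ku18}. That paper also bounds the joint densities of order up to four, uniformly over the sites. Theorem \ref{T1} uses this bound only at the sites, while Theorem \ref{T2} also uses it at their differences. A uniform bound of this kind implies a nugget effect: no field satisfying (A1)(ii) is continuous in probability, and we claim nothing about continuous fields. Assumption (A2) allows $R_n$ to grow arbitrarily slowly, so it does not restrict the speed of infill.
\end{remark}

\section{Minimax rates for the variance function}\label{Sec3}

\subsection{Close pairs of covariate values}

We begin with the example behind the lower bound.

\begin{proposition}\label{P1}
Let $e:\mathbb{R}^2\to[0,\infty)$ be an even function with $e(0)=0$ and
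\[
\sum_{v\in\mathbb{R}^2}\frac{e(v)}{\varphi(\|v\|)}\le\frac18 .
\]
Then there is a field $X$ satisfying (A1), with $X(0)$ uniform on $I$, such that $|X(s)-X(t)|\ge e(s-t)$ almost surely for each $s,t\in\mathbb{R}^2$.
\end{proposition}

We describe the additive structure of the sites by
\[
D_n=\Card\{s_j-s_k:1\le j,k\le n\},\qquad m_n=\max_{v\ne0}\Card\{(j,k):s_j-s_k=v\}.
\]
Proposition \ref{P1} applies to the function
\begin{align}\label{en}
e_n(v)=\frac{\varphi(\sqrt2R_n)}{8D_n}\,1\{v=s_j-s_k\text{ for some }j\ne k\}.
\end{align}
Hence all $n$ covariate values can be kept a distance of order $1/(D_nR_n^\theta)$ apart. The next result limits such repulsion. In it, $M_n$ is the order of the number of close pairs in an i.i.d.\ sample.

\begin{proposition}\label{P2}
There are constants $C_0,C_1\ge1$, depending only on $L$ and $\theta$, with the following property. Assume (A2). Let $\mathcal{J}_n$ be a family of $K_n$ disjoint subintervals of $I$ of common length $\eps_n\le1/n$, such that $M_n:=K_n(n\eps_n)^2\to\infty$. Let $W_n$ be the number of these intervals that contain at least two of $X(s_1),\dots,X(s_n)$. Suppose that one of the following holds for all large $n$:
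\begin{itemize}
\item[(a)] $\eps_n\ge C_0/(nR_n^\theta)$;
\item[(b)] $R_n\ge n^\gamma$ and $n^2\eps_n/m_n\ge n^\gamma$, for some fixed $\gamma>0$.
\end{itemize}
Then $\limsup_{n\to\infty}\sup_X P(W_n<tM_n)\le C_1t$ for every $t>0$, where the supremum is over all fields satisfying (A1).
\end{proposition}

\subsection{Minimax rates}

Let $\mathcal{P}$ be the class of models (\ref{model}) that satisfy (A1) and (A3). The minimax error at the sites $\mathcal{S}_n$ is
\[
\mathcal{R}_n=\inf\Big\{r>0:\ \inf_{\hat\vartheta}\sup_{P\in\mathcal{P}}P\big(|\hat\vartheta-\sigma^2(x_0)|>r\big)\le\frac14\Big\},
\]
where $\hat\vartheta$ ranges over all estimators based on $\{s_j,X(s_j),Y(s_j)\}_{j=1}^n$. Recall $r_n$ from (\ref{rn}).

\begin{theorem}\label{T1}
Under Assumption (A2),
\[
r_n\vee(D_nR_n^\theta)^{-2\alpha}\ \lesssim\ \mathcal{R}_n\ \lesssim\ r_n\vee(nR_n^\theta)^{-2\alpha}.
\]
In particular, $\mathcal{R}_n\asymp r_n\vee(nR_n^\theta)^{-2\alpha}$ if $D_n\lesssim n$, as on a square grid. The lower bound holds even if the errors are standard normal, $X(0)$ is uniform on $I$, and the law of the field $X$ is known.
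\end{theorem}

\begin{theorem}\label{T2}
Under Assumption (A2), if $m_n=n^{o(1)}$ and $R_n\ge n^\gamma$ for some fixed $\gamma>0$, then $\mathcal{R}_n\asymp r_n$.
\end{theorem}

\begin{remark}
The lower bound $r_n$ is essentially that of \cite{ShGaWiHa20}. We include a proof because their design density has gaps, which (A1)(ii) excludes. What is new is the term that involves $R_n$, together with the two upper bounds.
\end{remark}

\begin{remark}
The field defined by (\ref{en}) depends on $n$, but little is lost by fixing it. For grids with $n=4^k$ sites, apply Proposition \ref{P1} to $e=\sum_{k\ge1}e_{4^k}/(2k^2)$. If $\alpha<\beta/(4\beta+2)$, the proof of Theorem \ref{T1} gives a lower bound of order $(nR_n^\theta\log^2n)^{-2\alpha}$ for this one field and all large $k$.
\end{remark}

\subsection{Estimator and confidence intervals}\label{Sec33}

The upper bounds are attained by differencing close pairs, as in \cite{RoLiTcVa08} and \cite{ShGaWiHa20}. Let $u_n=r_n$ under the conditions of Theorem \ref{T2}, and let $u_n=r_n\vee(nR_n^\theta)^{-2\alpha}$ otherwise. Put
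\[
h_n=u_n^{1/\beta},\qquad \eps_n=n^{-1}\wedge C_0u_n^{1/(2\alpha)},\qquad p=\lceil\beta\rceil .
\]
In each window $I_l=[x_0+(2l-1)h_n,\,x_0+2lh_n)$, $l=1,\dots,p$, place $\lfloor h_n/\eps_n\rfloor$ disjoint intervals of length $\eps_n$. Given an integer $k_n$, select in each window the first $k_n$ intervals that contain at least two covariate values. Let $(X_{il},Y_{il})$ and $(X'_{il},Y'_{il})$ be the two observations with the smallest indices in the $i$th selected interval of $I_l$. Define
\[
w_{il}=\prod_{l'\ne l}\frac{x_0-X_{il'}}{X_{il}-X_{il'}},\qquad U_i=\frac12\sum_{l=1}^pw_{il}(Y_{il}-Y'_{il})^2 .
\]
Let $\hat\sigma_n^2$ and $\hat v_n$ be the sample mean and the sample variance of $U_1,\dots,U_{k_n}$. If some window has too few such intervals, set both equal to $1$.

\begin{theorem}\label{T3}
Under Assumption (A2), if $k_n\to\infty$ and $k_nu_n^2\to0$, then
\[
\sqrt{k_n/\hat v_n}\,\big(\hat\sigma_n^2-\sigma^2(x_0)\big)\stackrel{d}{\to}N(0,1)
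\]
along every sequence of models in $\mathcal{P}$.
\end{theorem}

Let $z$ be the $(1-\tau/2)$-quantile of $N(0,1)$. The interval $[\hat\sigma_n^2\pm z\sqrt{\hat v_n/k_n}]$ has asymptotic coverage $1-\tau$ uniformly over $\mathcal{P}$. Its length exceeds $u_n$ by a factor that may diverge arbitrarily slowly.

\section{Examples}\label{Sec4}

In this section $R_n=n^\gamma$ with $0<\gamma<1/2$, and $\beta=2$ as in \cite{Ku18}. Then $r_n=n^{-2/5}\vee n^{-4\alpha/(5\alpha+1)}$.

By Theorem \ref{T1}, for any sites satisfying (A2), the rate $n^{-2/5}$ is attainable if and only if $\alpha\ge1/5$. For such $\alpha$, Theorem \ref{T3} gives a normal limit at every rate slower than $n^{-2/5}$. So the four derivatives of $\mu$ in Theorem 3.2 of \cite{Ku18} can be reduced, with a different estimator, to H\"older smoothness $1/5$ and no further. From now on let $\alpha<1/5$.

\subsection{Grids}
Let $n$ be a perfect square, and let the sites be the centres of the $n$ congruent subsquares of $[0,R_n]^2$. Then (A2) holds and $D_n<4n$, so
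\begin{align}\label{gridrate}
\mathcal{R}_n\asymp
\begin{cases}
n^{-2\alpha(1+\gamma\theta)} & \text{if }\gamma\theta<(1-5\alpha)/(1+5\alpha),\\
n^{-4\alpha/(5\alpha+1)} & \text{otherwise}.
\end{cases}
\end{align}
For every $\theta$, the first case occurs when $\gamma$ is small enough. On a grid, the mixing and bandwidth conditions of \cite{Ku18} force $\theta>9$ and $\gamma>1/4$, which is in the second case. The first case shows what it costs to drop those conditions.

\subsection{Irregular sites}
Move the grid points independently and uniformly within discs of any radius smaller than half the mesh. Then (A2) still holds and $m_n=1$ almost surely. Given the sites, Theorem \ref{T2} yields
\begin{align}\label{irrrate}
\mathcal{R}_n\asymp n^{-4\alpha/(5\alpha+1)}\quad\text{for every }\theta>0,
\end{align}
even though the least favourable field may be chosen after the sites. For instance, if $\alpha=\gamma\theta=1/10$, the rate is $n^{-11/50}$ by (\ref{gridrate}) before the perturbation and $n^{-4/15}$ after it.

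Sparse subsets of a fine lattice behave in the same way. Draw $n$ sites without replacement from an $n\times n$ lattice, as in the simulations of \cite{Ku18}, and rescale the lattice to $[0,R_n]^2$. A difference with $2k$ representations has $k$ disjoint ones, so a union bound gives $P(m_n\ge2k)\le4n^22^k/k!$ for $k\le n^2/4$. This tends to $0$ for $k=\lceil\log n\rceil$. By Chernoff's bound, (A2)(ii) also holds with probability tending to one. Hence (\ref{irrrate}) holds with probability tending to one.

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{P1}]
We use the comparison method of \cite{Do70} and then a standard spectral argument. Related bounds on maximal correlations of Gibbs fields, and a spectral argument of the same kind, can be found in \cite{Pe10}.

(Step 1): We define the field on finite sets. Identify $[0,1)$ with the circle $\mathbb{T}=\mathbb{R}/\mathbb{Z}$, whose distance satisfies $|x-y|_{\mathbb{T}}\le|x-y|$. For finite $\Lambda\subset\mathbb{R}^2$, let $\nu_\Lambda$ be the uniform law on the set of $x\in\mathbb{T}^\Lambda$ such that
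\begin{align}\label{core}
|x_s-x_t|_{\mathbb{T}}\ge e(s-t)
\end{align}
for all $s,t\in\Lambda$. Whatever the other coordinates are, the values forbidden for $x_s$ have measure at most $2\sum_ve(v)\le1/4$. Thus $\nu_\Lambda$ is well defined, its one-site conditional densities are at most $4/3$, and its $k$-point densities are at most $(4/3)^k$. Each coordinate is uniform, by invariance under rotations of $\mathbb{T}$.

(Step 2): We compare boundary conditions. Let $U\subset\mathbb{R}^2$ be finite. A boundary condition is an arbitrary $y\in\mathbb{T}^B$, where $B$ is a finite, possibly empty, set disjoint from $U$. Let $\nu_U^y$ be the uniform law on those $x\in\mathbb{T}^U$ which, extended by $y$, satisfy (\ref{core}) for all $s\in U$ and $t\in U\cup B$.

Put $\kappa=4e$ and $G=\sum_{k\ge1}\kappa^{*k}$, where $*$ is discrete convolution. The weight $1/\varphi(\|v\|)$ is submultiplicative, so
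\begin{align}\label{green}
\sum_v\frac{G(v)}{\varphi(\|v\|)}\le\sum_{k\ge1}2^{-k}=1 .
\end{align}
For a bounded measurable $F$ on $\mathbb{T}^A$, let $\Lip(F)$ be the supremum of the changes of $F$ caused by changing one coordinate. Let $y,y'$ be two boundary conditions, and let $Z$ be the set of sites at which they differ or only one of them is defined. We claim that, for $A\subset U$,
\begin{align}\label{comp}
\Big|\int F\,d\nu_U^y-\int F\,d\nu_U^{y'}\Big|\le\Lip(F)\sum_{s\in A}\sum_{z\in Z}G(s-z).
\end{align}

Start a pair $(x,x')$ from $\nu_U^y\otimes\nu_U^{y'}$. At each step choose $s\in U$ uniformly, and resample $x_s$ and $x'_s$ from their conditional laws by a maximal coupling. This preserves both marginals. The two conditional laws are uniform on sets $H$ and $H'$, say with $|H|\ge|H'|\ge3/4$. Their total variation distance is $|H\setminus H'|/|H|$. This is at most the sum of $\kappa(s-t)$ over the sites $t$ at which the two extended configurations disagree. Let $\pi_s$ be the upper limit of $P(x_s\ne x'_s)$ as the number of steps tends to infinity. Then
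\[
\pi_s\le\sum_{z\in Z}\kappa(s-z)+\sum_{t\in U}\kappa(s-t)\pi_t,\qquad s\in U .
\]
Since $\sum_v\kappa(v)\le1/2$, iteration gives $\pi_s\le\sum_{z\in Z}G(s-z)$, and (\ref{comp}) follows.

(Step 3): We bound maximal correlations under $\nu_\Lambda$. Let $A,B\subset\Lambda$ be disjoint and non-empty, and put $d=d(A,B)$. For $F$ on $\mathbb{T}^A$, define $\Pi F(y)=\int F\,d\nu_{\Lambda\setminus B}^y$ for all $y\in\mathbb{T}^B$. This is a version of $E[F\mid x_B]$. Applying (\ref{comp}) with $Z$ a single point, and then (\ref{green}), we get $\Lip(\Pi F)\le\varphi(d)\Lip(F)$. The same holds for the operator $\Pi'$ obtained by exchanging $A$ and $B$.

The operator $Q=\Pi'\Pi$ is self-adjoint and non-negative on the square integrable functions of $x_A$. Let $F$ be bounded, with mean $0$ and variance $1$. Then $Q^kF$ has mean $0$ and oscillation at most $\Card(A)\Lip(F)\varphi(d)^{2k}$. Jensen's inequality for the spectral measure of $F$ gives
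\[
\langle F,QF\rangle^k\le\langle F,Q^kF\rangle\le\Card(A)\Lip(F)\varphi(d)^{2k}.
\]
Taking $k$th roots and letting $k\to\infty$, we obtain $E[(\Pi F)^2]=\langle F,QF\rangle\le\varphi(d)^2$. So the maximal correlation of $x_A$ and $x_B$ is at most $\varphi(d)$.

(Step 4): We pass to the limit. Let $A\subset\Lambda\subset\Lambda'$ be finite. Condition $\nu_{\Lambda'}$ on the coordinates in $\Lambda'\setminus\Lambda$ and compare with the empty boundary condition. By (\ref{comp}), the laws of $x_A$ under $\nu_\Lambda$ and $\nu_{\Lambda'}$ are within total variation distance $\sum_{s\in A}\sum_{z\notin\Lambda}G(s-z)$. As $G$ is summable, these laws converge in total variation along the net of all finite subsets $\Lambda$ of $\mathbb{R}^2$.

The limits are consistent. They are translation invariant, because translations preserve the net. Kolmogorov's theorem gives a strictly stationary field $X$. The uniform marginal, the density bounds and the constraints (\ref{core}) pass to the limit. So does the bound $\alpha_X(S',S'')\le\varphi(d(S',S''))$ for finite sets, which follows from Step 3. It extends to arbitrary sets on approximating events by cylinder events.
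\end{proof}

The proof of Proposition \ref{P2} needs two known facts. The first is the theorem of \cite{Br93}, and we recall the argument in our setting. The second is a special case of Theorem 2.1 in \cite{UtPe03}.

\begin{lemma}\label{L1}
Under (A1)(i), $\rho_X(S',S'')\le2\pi\varphi(d(S',S''))$ for all finite non-empty $S',S''$.
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be bounded standardized functions of $X$ on $S'$ and $S''$, with correlation $\varrho$. Let $(F_i,F'_i)$, $i=1,\dots,k$, be their translates by $(it,0)$. For large $t$, the union of the translates of $S'$ is at distance $d(S',S'')$ from the union of the translates of $S''$. As $t\to\infty$, the $k$ pairs converge in law to independent copies of $(F,F')$, by mixing. So if $t=t_k$ grows fast enough, $k^{-1/2}\sum_i(F_i,F_i')$ converges to a standard normal pair with correlation $\varrho$. The covariance of the indicators of $\{\sum_iF_i>0\}$ and $\{\sum_iF'_i>0\}$ then tends to $(2\pi)^{-1}\arcsin\varrho$. Hence $|\varrho|\le|\arcsin\varrho|\le2\pi\varphi(d(S',S''))$.
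\end{proof}

\begin{lemma}\label{L2}
Let $\xi_1,\dots,\xi_N$ be centred random variables such that any two disjoint subfamilies have maximal correlation at most $1/2$. For each $q\ge1$ there is a constant $C_q$, depending only on $q$, such that
\[
E\Big|\sum_i\xi_i\Big|^{2q}\le C_q\Big\{\sum_iE|\xi_i|^{2q}+\Big(\sum_iE[\xi_i^2]\Big)^q\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P2}]
We drop the index $n$ and put $\lambda=n/R^2$. Fix an integer $\ell$ with $2\pi\varphi(\ell)\le1/2$. Call the squares $\ell(z+[0,1)^2)$, $z\in\mathbb{Z}^2$, cells, and divide them into four classes by the parities of the coordinates of $z$. Every translate of a cell contains $O(\lambda)$ sites. Distinct cells of one class are at least $\ell$ apart. By Lemma \ref{L1}, finite sets lying in disjoint families of cells of one class satisfy $\rho_X\le1/2$.

Some class contains a set $S$ of at least $n/4$ sites. By (A2), a vertical strip of width $w\ge1$ contains at most $4Lwn/R$ sites. Remove the strip of width $R/(64L)$ centred at a median of the first coordinates in $S$. The parts $S'$ and $S''$ of $S$ on its two sides have at least $n/16$ points each, and $d(S',S'')\ge R/(64L)$.

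For $J\in\mathcal{J}$, let $N'(J)$, $N''(J)$ and $N(J)$ count the sites $s$ with $X(s)\in J$ in $S'$, $S''$ and $\mathcal{S}_n$. The first two steps show that
\begin{align}\label{mean}
E[N'(J)N''(J)]\gtrsim(n\eps)^2 .
\end{align}

(Step 1): Assume (a). The counts $N'(J)$ and $N''(J)$ have means at least $n\eps/(16L)$ and second moments at most $Ln\eps+L(n\eps)^2\le2Ln\eps$. By Lemma \ref{L1},
\[
E[N'(J)N''(J)]\ge\Big(\frac{n\eps}{16L}\Big)^2-4\pi L\Big(\frac{64L}{R}\Big)^\theta n\eps .
\]
This gives (\ref{mean}) if $C_0$ is large enough.

(Step 2): Assume (b). By stationarity we may move one point of each pair to the origin:
\begin{align}\label{shift}
E[N'(J)N''(J)]=E\Big[1\{X(0)\in J\}\sum_{(s,t)\in S'\times S''}1\{X(t-s)\in J\}\Big].
\end{align}
We show that the inner sum is large outside an event much rarer than $\{X(0)\in J\}$. Choose a class that contains $t-s$ for at least a quarter of the pairs. For a cell $a$ of this class, let $n_a$ be the number of pairs with $t-s\in a$, and let $H_a$ be their contribution to the inner sum. Then $\sum_an_a\gtrsim n^2$ and $n_a\lesssim n\lambda$. Each difference occurs at most $m$ times, so (A1)(ii) gives
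\[
E[H_a]\ge n_a\eps/L,\qquad E[H_a^2]\le Ln_am\eps+Ln_a^2\eps^2 .
\]
Hence $E[H_a^2]\le BE[H_a]/2$, where $B=C(m+n\lambda\eps)$ and $C$ is a large constant.

Put $Z_a=(H_a/B)\wedge1$ and $\zeta=\sum_aE[Z_a]$. Since $x\wedge1\ge x-x^2$ for $x\ge0$, we have $E[Z_a]\ge E[H_a]/(2B)$. Therefore
\[
B\zeta\gtrsim n^2\eps,\qquad\zeta\gtrsim(n^2\eps/m)\wedge R^2\ge n^\gamma .
\]
As $0\le Z_a\le1$, every absolute central moment of $Z_a$ of order at least two is bounded by $E[Z_a]$. Lemma \ref{L2} with $q=\lceil3/\gamma\rceil$ and Markov's inequality give
\[
P\Big(\sum_aZ_a<\zeta/2\Big)=O(\zeta^{-q})=O(n^{-3}).
\]
On the other hand $P(X(0)\in J)\ge\eps/L$, and $\eps\ge n^{-2}$ by (b). So the right side of (\ref{shift}) is at least $(B\zeta/2)\{\eps/L-O(n^{-3})\}\gtrsim(n\eps)^2$, which is (\ref{mean}).

(Step 3): We show that the number of close pairs is concentrated. Return to the class of $S$. For distinct cells $a,b$ of this class, let $T_{ab}$ be the number of pairs of sites, one in $a$ and one in $b$, whose covariate values lie in a common $J\in\mathcal{J}$. Put $T_a=\sum_{b\ne a}T_{ab}$ and $T=\sum_{\{a,b\}}T_{ab}$. For large $n$ no cell meets both $S'$ and $S''$, so $E[T]\gtrsim M$ by (\ref{mean}).

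We split the cells at random, as \cite{Br92} and \cite{BrSm93} did for sums. For signs $\omega_a=\pm1$, let
\[
T^\pm=\sum_{\{a,b\}}(1\pm\omega_a)(1\pm\omega_b)T_{ab}=T\pm\sum_a\omega_aT_a+\sum_{\{a,b\}}\omega_a\omega_bT_{ab},
\]
and put $\Gamma=\sum_aE[T_a^2]$. The average of $E[(T^\pm-T)^2]$ over all choices of signs is $\Gamma+\sum_{\{a,b\}}E[T_{ab}^2]\le2\Gamma$. So we can fix signs with
\[
E[(T^+-T)^2]+E[(T^--T)^2]\le4\Gamma .
\]
The variables $T^+$ and $T^-$ depend on disjoint families of cells, so their correlation is at most $1/2$. It follows that $\Var(T^+)\le2\Var(T^+-T^-)\le16\Gamma$, and hence $\Var(T)\le36\Gamma$.

Expand $T_a^2$ and group the terms by whether they involve two, three or four distinct sites. By (A1)(ii) and $n\eps\le1$,
\[
E[T_a^2]\lesssim\lambda nK\eps^2+(\lambda n^2+\lambda^2n)K\eps^3+\lambda^2n^2K^2\eps^4\lesssim\frac{M}{R^2}+\frac{M^2}{R^4}.
\]
Only $O(R^2)$ cells contain sites, so $\Var(T)\lesssim M+M^2/R^2=o(M^2)$. By Chebyshev's inequality there is $c>0$, depending only on $L$ and $\theta$, such that $P(T<cM)\to0$ uniformly over the fields.

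(Step 4): We pass from pairs to intervals. Let $\Xi=\sum_{J\in\mathcal{J}}\binom{N(J)}{2}^2$. Since $T\le\sum_J\binom{N(J)}{2}$, the Cauchy--Schwarz inequality gives $T^2\le W\Xi$. Also $E[\Xi]\lesssim K\sum_{k=2}^4(n\eps)^k\lesssim M$. Therefore
\[
P(W<tM)\le P(T<cM)+P(\Xi>c^2M/t)\le o(1)+C_1t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} and of the upper bounds in Theorems \ref{T1} and \ref{T2}]
We use the notation of Section \ref{Sec33}.

(Step 1): We count the available pairs. For large $n$ the windows lie in $I$, and $h_n/\eps_n\to\infty$. The inequality $u_n\ge r_n$ means that $nu_n^{2+1/\beta}\ge1$ and $n^2u_n^{2+1/\beta+1/(2\alpha)}\ge1$. So in each window
\[
M_n=\lfloor h_n/\eps_n\rfloor(n\eps_n)^2\asymp n^2h_n\eps_n\ge u_n^{-2}\to\infty .
\]
If $u_n\ge(nR_n^\theta)^{-2\alpha}$, condition (a) of Proposition \ref{P2} holds for large $n$. Under the conditions of Theorem \ref{T2} we have $n^2\eps_n\ge r_n^{-2}$, which is a positive power of $n$, so condition (b) holds with a possibly smaller $\gamma$. In both cases, if $k_n\le tM_n$, the probability that some window has too few intervals is at most $pC_1t+o(1)$.

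(Step 2): We condition on covariate values for which there are enough intervals. The $U_i$ use disjoint sets of observations, so they are conditionally independent. The Lagrange weights satisfy $|w_{il}|\le(2p)^{p-1}$, and $\sum_lw_{il}g(X_{il})=g(x_0)$ for every polynomial $g$ of degree less than $p$. Moreover,
\[
\tfrac12E[(Y_{il}-Y'_{il})^2\mid X]=\tfrac12\{\sigma^2(X_{il})+\sigma^2(X'_{il})\}+\tfrac12\{\mu(X_{il})-\mu(X'_{il})\}^2 .
\]
A Taylor expansion of $\sigma^2$ at $x_0$ gives
\begin{align}\label{bias}
|E[U_i\mid X]-\sigma^2(x_0)|\lesssim h_n^\beta+\eps_n^{\beta\wedge1}+\eps_n^{2\alpha}\lesssim u_n,
\end{align}
where we used $\eps_n^{\beta\wedge1}\le n^{-\beta/(2\beta+1)}$. By (A3), $E[|U_i|^3\mid X]\lesssim1$. In the expansion of $(Y_{il}-Y'_{il})^2$, the product of the two errors is uncorrelated with all other terms. Since $\sum_lw_{il}=1$,
\[
\Var(U_i\mid X)\ge\sum_{l=1}^pw_{il}^2\sigma^2(X_{il})\sigma^2(X'_{il})\ge\frac1{pL^2}.
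\]

(Step 3): For the upper bounds, take $k_n=\lfloor M_n/(10pC_1)\rfloor\gtrsim u_n^{-2}$. By Step 1, (\ref{bias}) and Chebyshev's inequality, there is a constant $C$ such that $P(|\hat\sigma_n^2-\sigma^2(x_0)|>Cu_n)\le1/5+o(1)$ uniformly over $\mathcal{P}$. Thus $\mathcal{R}_n\lesssim u_n$.

In Theorem \ref{T3} we have $k_n/M_n\to0$, so there are enough intervals with probability tending to one. Conditionally on $X$, Lyapunov's theorem applies to the $U_i$, and the bias (\ref{bias}) is $o(k_n^{-1/2})$. The variables $U_i^2$ have bounded moments of order $3/2$, so the weak law of large numbers and (\ref{bias}) give $\hat v_n-k_n^{-1}\sum_i\Var(U_i\mid X)\to0$ in probability. Slutsky's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{T1} and \ref{T2}]
It suffices to prove the bound in Theorem \ref{T1}. We use the moment matching idea of \cite{WaBrCaLe08}, with an intermediate Gaussian prior as in \cite{ShGaWiHa20}. Weights whose squares sum to one are also used by \cite{ArLo26}.

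The errors are standard normal. Each comparison below uses a single field $X$, with $X(0)$ uniform on $I$. Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb{Z}}\chi^2(x-i)=1$ for all $x$. In particular $\chi(0)=1$. For $u\in(0,1)$ and a small constant $c>0$, put $\eta=cu$ and $h=u^{1/\beta}$. Let $P_0$ be the law of the data when
\[
\mu=0,\qquad\sigma^2(x)=1+\eta\chi^2((x-x_0)/h).
\]
This model satisfies (A3) if $c$ is small. Suppose that a mixture of models in $\mathcal{P}$ with $\sigma^2\equiv1$ is within total variation distance $1/4$ of $P_0$. Then every estimator errs by more than $\eta/3$ with probability at least $3/8$ in one of these models, and so $\mathcal{R}_n\ge cu/3$.

We shall use the following bound. If $\Sigma_0$ and $\Sigma_1$ are covariance matrices with all eigenvalues at least $1$, the sum of the two Kullback--Leibler divergences between $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$ equals
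\begin{align}\label{KL}
\tfrac12\tr\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12\sum_{j,k}(\Sigma_1-\Sigma_0)_{jk}^2 .
\end{align}

(Step 1): Let the $X(s)$ be i.i.d., take $u=n^{-\beta/(2\beta+1)}$, and compare $P_0$ with the model $\mu=0$, $\sigma^2=1$. Applying (\ref{KL}) conditionally on $X$, we see that the divergence is at most $nh\eta^2=c^2$. Pinsker's inequality gives $\mathcal{R}_n\gtrsim n^{-\beta/(2\beta+1)}$. If $\alpha\ge\beta/(4\beta+2)$, this is the largest term of the claimed bound, because $D_n\ge n$. From now on let $\alpha<\beta/(4\beta+2)$.

(Step 2): We imitate the extra variance by a random mean. Put $\eps=u^{1/(2\alpha)}$, so that $\eps\le h$, and
\[
\mu_i(x)=\sqrt\eta\,\chi((x-x_0)/h)\,\chi(x/\eps-i),\qquad i\in\mathbb{Z}.
\]
Fix an integer $q$, to be chosen in terms of $\alpha$ and $\beta$. Let the $\xi_i$ be i.i.d., bounded and independent of the covariates and errors, with the same moments as $N(0,1)$ up to order $2q-1$. The $q$-point Gauss--Hermite rule provides such a law. Let $P_1$ be the law of the data when $\sigma^2=1$ and $\mu=\sum_i\xi_i\mu_i$. At most two terms of this sum are nonzero at any point, so $|\mu|\lesssim\sqrt\eta$ and $|\mu'|\lesssim\sqrt\eta/\eps$. Hence $\|\mu\|_{C^\alpha}\lesssim\sqrt\eta\,\eps^{-\alpha}=\sqrt c$, and $P_1$ is a mixture of models in $\mathcal{P}$ if $c$ is small.

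Let $\widetilde P_1$ be defined like $P_1$, with standard normal $\xi_i$. Given $X$, the responses are centred Gaussian under both $P_0$ and $\widetilde P_1$. The two covariance matrices have the same diagonal, because $\sum_i\mu_i^2(x)=\eta\chi^2((x-x_0)/h)$. For $j\ne k$, their $(j,k)$ entries differ by at most $\eta$, and they agree unless
\begin{align}\label{close}
|X(s_j)-x_0|<h\quad\text{and}\quad|X(s_j)-X(s_k)|<2\eps .
\end{align}
Let $A$ be the number of ordered pairs $j\ne k$ that satisfy (\ref{close}). By (\ref{KL}) and Pinsker's inequality, $\mathrm{TV}(P_0,\widetilde P_1)\le\eta\sqrt{E[A]}$.

To compare $P_1$ with $\widetilde P_1$, condition on $X$ and replace the $\xi_i$ one at a time. Let $N_i$ be the number of covariate values in $(i\eps-\eps,i\eps+\eps)$. The vector $(\mu_i(X(s_j)))_{j\le n}$ has length $t\le\sqrt{\eta N_i}$. The error vector is standard normal, and the remaining terms of $\mu$ are independent of it and of $\xi_i$. So the $i$th replacement changes the law, in total variation, by at most
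\[
\int|E\phi(y-t\xi_i)-E\phi(y-t\xi)|\,dy\le\frac{t^{2q}}{(2q)!}\,\big(E[\xi_i^{2q}]+E[\xi^{2q}]\big)\int|\phi^{(2q)}(y)|\,dy .
\]
Here $\xi\sim N(0,1)$, $\phi$ is its density, and the inequality follows from Taylor's formula and the matching moments. Altogether,
\begin{align}\label{TV}
\mathrm{TV}(P_0,P_1)\le\eta\sqrt{E[A]}+C\eta^q\sum_iE[N_i^q],
\end{align}
where $C$ depends only on $q$.

(Step 3): Let the $X(s)$ be i.i.d.\ and take $u=n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$. Then $\eps\le1/n$ and $E[A]\le8n^2h\eps=8u^{-2}$. Each $N_i$ is binomial with mean at most $2$, so $E[N_i^q]\lesssim E[N_i]$. Also $\sum_iN_i\le2n$. Thus (\ref{TV}) is at most $\sqrt8\,c+O(nu^q)$. We have $u=\eps^{2\alpha}\le n^{-2\alpha}$, so this is less than $1/4$ for large $n$ if we take $q>1/(2\alpha)$ and then $c$ small. Together with Step 1, this proves $\mathcal{R}_n\gtrsim r_n$.

(Step 4): Let $X$ be the field of Proposition \ref{P1} for the function $e_n$ in (\ref{en}). Take
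\[
\eps=\frac{\varphi(\sqrt2R_n)}{16D_n},\qquad u=\eps^{2\alpha}\asymp(D_nR_n^\theta)^{-2\alpha}.
\]
Almost surely, any two observed covariate values are at least $2\eps$ apart. Hence $A=0$ and $N_i\le1$ for all $i$. Again $u\le n^{-2\alpha}$, so (\ref{TV}) is $O(nu^q)=o(1)$ with the same $q$. Therefore $\mathcal{R}_n\gtrsim(D_nR_n^\theta)^{-2\alpha}$.
\end{proof}

\end{document}
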